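# Dyadic CART and the Minimax Risk: A Direct Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho's theorem states that dyadic CART, with a penalty of order $\sigma^2\log n$, attains the minimax risk up to a factor $\log n$ on every mixed smoothness class. We give a short, self-contained proof for the whole stated range $0<\delta_1,\delta_2\le1$, $0<p<\infty$.

The oracle inequality comes from one exact Gaussian integral. The oracle's cost and the minimax risk are then compared with the same sum over scales, so no rate of convergence has to be computed. No library of bases, auxiliary estimator, concentration inequality or embedding theorem is used.

The proof also shows that, apart from some endpoint classes, the constant penalty $12\sigma^2$ removes the logarithm.

**Key Words and Phrases.** Recursive Partitioning, Anisotropic Smoothness, Oracle Inequality, Sparse Priors, Minimax Risk.

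## 1 Introduction

Dyadic CART fits a piecewise constant image to noisy pixels. It minimizes a penalized residual sum of squares over all partitions obtained by repeatedly halving rectangles. Donoho [9] introduced it and showed that it adapts to unknown smoothness that differs between the two directions.

His proof passes through a second method, thresholding in a basis selected from a library of Haar bases. An oracle inequality for the library rests on a quoted concentration estimate. The ideal thresholding risk is evaluated from a quoted extremal result on $\ell^p$ balls and matched with a minimax rate. A further comparison carries the bound back to trees.

This paper compares the tree with the minimax risk directly. Consider a detail lying $d$ levels below the finest grid that one can afford to use everywhere. The tree needs at most $d$ splits to reach it. At that depth, smoothness allows a large detail in only an exponentially small fraction of the cells. A detail of energy proportional to $d$ can therefore be hidden among exponentially many positions, and then *every* estimator pays about $d$ for it.

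### 1.1 The Result

Divide $[0,1]^2$ into $n^2$ square pixels, with $n$ a power of 2. For integrable $f$, let $\bar f$ be its array of pixel averages. We observe
$$y=\bar f+\sigma z,$$
where $z$ has independent $N(0,1)$ entries. We write $\|\cdot\|$ for the Euclidean norm of an array and $\|\cdot\|_p$ for the $L^p$ (quasi-)norm of a function.

Put $D_h^if(x)=f(x+he_i)-f(x)$ wherever both points lie in the square. The mixed smoothness class $\mathcal F=\mathcal F_p^{\delta_1,\delta_2}(C)$ consists of the integrable $f$ with
$$\|f\|_p\le C,\qquad \|D_h^if\|_p\le Ch^{\delta_i}\quad(0<h<1,\ i=1,2).$$
Its minimax risk is $M^*=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-\bar f\|^2$. Set $\rho=\delta_1\delta_2/(\delta_1+\delta_2)$.

A *recursive dyadic partition* $\mathcal P$ is obtained from the whole square by successively halving rectangles, in either direction, without cutting a pixel. Let $\Pi_{\mathcal P}$ be the orthogonal projection that averages an array over each cell of $\mathcal P$. Dyadic CART is $\hat f^\lambda=\Pi_{\hat{\mathcal P}}y$, where $\hat{\mathcal P}$ minimizes
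$$\|y-\Pi_{\mathcal P}y\|^2+\lambda\,\#\mathcal P .$$

**Theorem 1.1** *Let $0<\delta_1,\delta_2\le1$, $0<p<\infty$ and $C,\sigma>0$. For all sufficiently large $n$ and every $\lambda\ge12\sigma^2$,*
$$\sup_{f\in\mathcal F}E\|\hat f^\lambda-\bar f\|^2\le \mathrm{Const}(\delta_1,\delta_2,p)\,\big(\lambda/\sigma^2+\log n\big)\,M^*. \tag{1.1}$$
*The term $\log n$ can be omitted unless $\max(\delta_1,\delta_2)=1$ and $\rho+\frac12\le\frac1p\le1$.*

Donoho's penalty is $\lambda=\sigma^2\xi^2\big(1+\sqrt{2\log(4n^2)}\big)^2$ with a fixed $\xi>8$. It exceeds $12\sigma^2$ and is of order $\sigma^2\log n$, so (1.1) contains Theorem 1.1 of [9].

By rescaling and symmetry we assume from now on that $\sigma=1$ and $\delta_1\le\delta_2$. Constants in $\lesssim$ and $\asymp$ depend only on $\delta_1,\delta_2,p$. We always take $n$ large in terms of these parameters and $C$.

### 1.2 Plan of the Paper

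Section 2 bounds the risk by a deterministic ideal cost. Section 3 introduces a sequence $k_j$ that measures how much detail the class allows at level $j$. In terms of this sequence, Section 4 bounds the ideal cost from above and Section 5 bounds the minimax risk from below. Section 6 deduces the theorem, and Section 7 discusses earlier work. Four short calculations are collected in the Appendix.

## 2 Oracle Inequality

Define the *ideal cost*
$$K(f)=\min_{\mathcal P}\big\{\|\bar f-\Pi_{\mathcal P}\bar f\|^2+\lambda\,\#\mathcal P\big\},\qquad K^*=\sup_{f\in\mathcal F}K(f).$$

**Theorem 2.1** *If $\lambda\ge12$, then $E\|\hat f^\lambda-\bar f\|^2\le2K(f)$ for every $f$.*

The proof is in Section 8.1. It remains to compare $K^*$ with $M^*$.

## 3 Mixed Smoothness on Grids

### 3.1 Two Sequences of Grids

For $j\ge0$, let $\mathcal Q_j$ be the grid of rectangles with sides
$$a_{1j}=2^{-\lceil j\rho/\delta_1\rceil},\qquad a_{2j}=2^{-\lfloor j\rho/\delta_2\rfloor}.$$
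Since $\rho/\delta_1+\rho/\delta_2=1$, the cells have area $2^{-j}$, and each step halves exactly one side. Also
$$a_{ij}^{\delta_i}\asymp2^{-j\rho},\qquad i=1,2. \tag{3.1}$$

These grids may cut pixels. Let $\mathcal R_j$ be the grid with sides $\max(a_{ij},1/n)$, and put $m_j=\#\mathcal R_j$. Each cell of $\mathcal R_j$ consists of one or two cells of $\mathcal R_{j+1}$, its *children*. The grid $\mathcal R_j$ is the pixel grid for all
$$j\ge J:=\lceil\rho^{-1}\log_2n\rceil .$$

### 3.2 The Gain from a Split

For $R\in\mathcal R_j$ put
$$\Delta_{j,R}=1_R\cdot(\Pi_{\mathcal R_{j+1}}-\Pi_{\mathcal R_j})\bar f,\qquad \alpha_{j,R}=\|\Delta_{j,R}\|.$$
The grids are nested, so these arrays are mutually orthogonal. Replacing $R$ by its children lowers the squared approximation error by $\alpha_{j,R}^2$. Define
$$q=\min(p,1),\qquad \beta=\rho p+q-1,\qquad k_j=(Cn)^p\,2^{-j\beta}\,m_j^{\,q-p/2}. \tag{3.2}$$
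Note that $\beta>0$ exactly when $1/p<\rho+1$.

**Lemma 3.1** *If $\beta>0$ and $f\in\mathcal F$, then $\sum_{R\in\mathcal R_j}\alpha_{j,R}^p\lesssim k_j$ for every $j$.*

The proof is in Section 8.2. Up to a constant, $k_j$ thus bounds the number of splits at level $j$ whose gain exceeds the noise level.

### 3.3 The Crossover Level

Suppose $\beta>0$. The ratio $k_j/m_j$ starts at $(Cn)^p$, and each step multiplies it by a factor between $2^{-\beta-1-p/2}$ and $2^{-\beta}$. Let $j_0$ be the first level at which it is at most 1, and put $m=m_{j_0+1}$. Then
$$k_{j_0+1}\asymp m,\qquad k_{j_0+d}\le2^{-\beta d}\,m_{j_0+d}\quad(d\ge1). \tag{3.3}$$
Moreover $j_0\gtrsim\log n$. Hence, for some $\gamma=\gamma(\delta_1,\delta_2,p)>0$,
$$m\ge n^\gamma,\quad\text{and for } j>j_0\text{ the cells of }\mathcal R_j\text{ have sides at most }n^{-\gamma}. \tag{3.4}$$
Both of our bounds are expressed through $m$ and
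$$S=\sum_{d=1}^Jk_{j_0+d}\;d^{\,1-p/2}.$$

## 4 Upper Bound on the Ideal Cost

**Lemma 4.1** *If $\beta>0$ and $p\le2$, then $K^*\lesssim\lambda m+\lambda^{1-p/2}S$.*

**Proof.** For $1\le d\le J$ and $j=j_0+d$, mark the cells $R\in\mathcal R_j$ with $\alpha_{j,R}^2>\lambda d$. Starting from $\mathcal R_{j_0+1}$ and proceeding level by level, replace a cell by its children whenever it is marked or has a marked descendant. Call the resulting partition $\mathcal P$.

A mark at level $j_0+d$ is responsible for at most $d$ splits, and its $\Delta_{j,R}$ is constant on the cells of $\mathcal P$. Now $\bar f-\Pi_{\mathcal R_{j_0+1}}\bar f$ is the orthogonal sum of the $\Delta_{j,R}$ at these $J$ levels. So $\|\bar f-\Pi_{\mathcal P}\bar f\|^2$ is at most the sum of the unmarked $\alpha_{j,R}^2$, and
$$K(f)\le\lambda m+\sum_{d=1}^J\ \sum_{R\in\mathcal R_{j_0+d}}\min(\alpha_{j_0+d,R}^2,\ \lambda d).$$
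Apply $\min(\alpha^2,t)\le\alpha^pt^{1-p/2}$ and Lemma 3.1. $\square$

## 5 Lower Bound on the Minimax Risk

### 5.1 Hidden Bumps

The first ingredient says that a signal of energy $\mu$ cannot be reliably located among $4e^\mu$ positions.

**Lemma 5.1** *Let $u_{\nu,l}$ be arrays with pairwise disjoint supports, arranged in groups indexed by $\nu$. Suppose that group $\nu$ has at least $4e^{\mu_\nu}$ members, each with $\|u_{\nu,l}\|^2=\mu_\nu$. Suppose also that every sum taking one member from each group equals $\bar f$ for some $f\in\mathcal F$. Then $M^*\ge\frac14\sum_\nu\mu_\nu$.*

The second ingredient is a test for membership in $\mathcal F$. On the unit square let
$$\psi(x)=\sin(\pi x_1)\sin(\pi x_2)\quad\text{if }p\ge1,\qquad \psi(x)=1\quad\text{if }p<1.$$
A *bump* of height $\eta>0$ is $\eta\psi$, moved and rescaled onto a rectangle with sides $b_1,b_2$, and extended by zero. Its integral is at least $\eta b_1b_2/4$. Its *weight* is defined as $\eta^pb_1b_2$. Call direction $i$ *extreme* if $\delta_i=1$ and $p\ge1$.

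**Lemma 5.2** *There is $c_0=c_0(\delta_1,\delta_2,p)>0$ with the following property. Let $f$ be a finite sum of bumps on disjoint rectangles, each assigned a level $j\ge0$. Suppose that:*

1. *the bumps of level $j$ have sides $b_{ij}\ge a_{ij}$ and total weight at most $c_0C^p2^{-j\rho p}$;*
2. *in each extreme direction $i$, $\sum_ja_{ij}/b_{ij}\le3$, the sum running over the levels used.*

*Then $f\in\mathcal F$.*

These lemmas are proved in Sections 8.3 and 8.4. Neither requires $\beta>0$.

### 5.2 Matching the Upper Bound

**Lemma 5.3** *Suppose $\beta>0$.*

*(a) $M^*\gtrsim m$.*

*(b) Let $p\le2$. If neither direction is extreme, then $M^*\gtrsim S$. If only direction 2 is extreme, then $M^*\gtrsim J^{p/2-1}S$.*

**Proof.** Take $L=1$ for (a) and $L=J$ for (b). Put $s_d=\min(d^2,J)$ if direction 2 is extreme, and $s_d=1$ otherwise. By (3.3), it suffices to prove
$$M^*\gtrsim\sum_{d=1}^Lk_{j_0+d}\,(d/s_d)^{1-p/2}. \tag{5.1}$$
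At level $j=j_0+d$ we use $G_d$ groups of $H_d$ bumps $g$, each with $\|\bar g\|^2=\beta d/2$, where
$$G_d=\big\lfloor c\,k_j\,d^{-p/2}s_d^{\,p/2-1}\big\rfloor,\qquad H_d=\big\lceil4e^{\beta d/2}\big\rceil,$$
and $c=c(\delta_1,\delta_2,p)>0$ is small.

*There is room for the bumps.* A *block* is a stack of $s_d$ cells of $\mathcal R_j$ in direction 2. Reserve for level $j$ a strip with sides $1/(2d^2)$ and $1$. The widths sum to less than 1, so the strips can be disjoint. By (3.4), and because $d,s_d\le J$, the strip contains at least $m_j/(4d^2s_d)\ge m_j/(4d^4)$ disjoint blocks. By (3.3),
$$G_dH_d\le5c\,(\sqrt e/2)^{\beta d}\,m_j\le m_j/(4d^4)$$
for small $c$. So each bump can have its own block. If $p\ge1$, let the bump fill its block, of area $v=s_d/m_j$. If $p<1$, let it fill one cell of $\mathcal Q_j$ inside its block, of area $v=2^{-j}$. Blocks are unions of pixels, so the arrays $\bar g$ have disjoint supports.

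*The sums belong to $\mathcal F$.* The entries of $\bar g$ sum to at least $n^2\eta v/4$ and occupy at most $n^2s_d/m_j$ pixels. By Cauchy–Schwarz,
$$\|\bar g\|\ge n\,(m_j/s_d)^{1/2}\,\eta v/4 .$$
Choose $\eta$ so that $\|\bar g\|^2=\beta d/2$. The weight then satisfies
$$\eta^pv\ \lesssim\ n^{-p}(d\,s_d/m_j)^{p/2}\,v^{1-p}\ =\ C^p2^{-j\rho p}\,\frac{d^{\,p/2}s_d^{\,1-p/2}}{k_j}.$$
The equality follows from (3.2) for both choices of $v$; recall that $s_d=1$ when $p<1$. For small $c$, any $G_d$ such bumps satisfy condition 1 of Lemma 5.2. Condition 2 is immediate when $L=1$. When $L=J$, only direction 2 can be extreme, and in that case
$$\sum_j a_{2j}/b_{2j}\le\sum_{d\le J}1/s_d\le\sum_{d\le J}(d^{-2}+J^{-1})<3 .$$

*Conclusion.* Lemma 5.1 gives
$$M^*\ge\frac\beta8\sum_{d=1}^LG_d\,d\ \ge\ \frac\beta8\Big(c\sum_{d=1}^Lk_{j_0+d}\,(d/s_d)^{1-p/2}-J^2\Big).$$
The term $d=1$ is of order $m\ge n^\gamma$, so $J^2$ is negligible. This proves (5.1). $\square$

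## 6 Near-Minimaxity of CART

We now prove Theorem 1.1. By Theorem 2.1, it suffices to show that $K^*\lesssim\lambda M^*$ or, for the endpoint classes named in the theorem, that $K^*\lesssim(\lambda+J)M^*$.

### 6.1 The Comparison

**The range $1/p<\rho+1/2$.** Here $p>1$, since $\rho\le1/2$. If $p\le2$, then $k_{j+1}/k_j\le2^{1-p/2-\rho p}<1$, so $S\lesssim m$. Lemmas 4.1 and 5.3(a) give
$$K^*\lesssim\lambda m\lesssim\lambda M^*.$$
The same chain holds for $p>2$. Indeed, $\mathcal F$ is then contained in the class with $p=2$. The number $m$ is the same for both classes, because $k_j/m_j=(Cn2^{-j\rho}m_j^{-1/2})^p$ for all $p\ge1$.

**The range $\rho+1/2\le1/p<\rho+1$, except $\delta_1=\delta_2=p=1$.** Here $p<2$. Direction 1 is not extreme, since that would force $\delta_2=1$, $\rho=1/2$ and $p=1$. If direction 2 is not extreme either, Lemmas 4.1 and 5.3 give $K^*\lesssim\lambda M^*$. If it is extreme, then $p\ge1$, and the same lemmas give
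$$K^*\lesssim\big(\lambda+(\lambda J)^{1-p/2}\big)M^*\le\big(\lambda+\sqrt{\lambda J}\big)M^*\lesssim(\lambda+J)M^*.$$

### 6.2 The Two Remaining Cases

**The range $1/p\ge\rho+1$.** Give each pixel its own level $j\ge J$, and place in it a bump of height $2^j/n^2$ on one cell of $\mathcal Q_j$. The resulting array is the indicator of the pixel. The bump has weight
$$n^{-2p}2^{-j(1-p)}\le c_0C^p2^{-j\rho p}.$$
As $p<1$, Lemma 5.2 puts every sum of distinct such bumps in $\mathcal F$. Lemma 5.1, with groups of 16 pixels and $\mu_\nu=1$, gives $M^*\ge n^2/64$. The pixel partition gives $K^*\le\lambda n^2\le64\lambda M^*$.

**The class $\delta_1=\delta_2=p=1$.** Here $m_j=\min(2^j,n^2)$, so $k_{j_0}\le m_{j_0}$ implies $m\ge Cn$. Thus $M^*\gtrsim Cn$ by Lemma 5.3(a).

For a square $Q$ of pixels, let $V(Q)$ be the sum of the absolute differences of $\bar f$ between adjacent pixels of $Q$. Taking $h=1/n$ in the definition of $\mathcal F$ gives $V([0,1]^2)\le2Cn$.

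Let $r_a$ and $t_b$ be the contributions to $V(Q)$ from row $a$ and column $b$, and let $\bar r$ and $\bar t$ be their means. Join $(a,b)$ to any other pixel along a row and a column, in either order, and average over the other pixel. This bounds $|\bar f(a,b)-\mathrm{Ave}_Q\bar f|$ both by $r_a+\bar t$ and by $t_b+\bar r$. Hence
$$\sum_{(a,b)\in Q}|\bar f(a,b)-\mathrm{Ave}_Q\bar f|^2\le\sum_{a,b}(r_a+\bar t)(t_b+\bar r)=V(Q)^2 .$$

Starting from the whole square, quarter every square with $V(Q)>J$. The values of $V$ on disjoint squares sum to at most $2Cn$. So at most $2Cn/J$ squares are quartered in each of at most $J$ generations. The final partition has at most $1+6Cn$ cells, and its squared error is at most $\sum V(Q)^2\le2CnJ$. Therefore $K^*\lesssim(\lambda+J)Cn\lesssim(\lambda+J)M^*$.

This completes the proof of Theorem 1.1. $\square$

## 7 Discussion

### 7.1 Clarifications

For $1/p<\rho+1/2$, the proof needs only Theorem 2.1, the case $p\ge1$ of Lemma 3.1, Lemma 4.1, and the lower bound at the single level $d=1$.

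The rest handles classes that the theorem of [9] includes but its argument does not reach. The proof of Lemma 8.4 there uses Hölder's inequality and so needs $p\ge1$. The summation (9.10) needs $1/p<\rho+1/2$. These remarks concern the 1995 report. As we recall it, the journal version assumes the latter inequality.

There is also a reason to compare the two risks without assuming a rate. The lower bound (9.2) of [9], used there as a bound per pixel, amounts to $M^*\gtrsim(Cn)^{2/(2\rho+1)}$. This fails under strong anisotropy, when the bumps become thinner than a pixel. For $p=2$ and $(\delta_1,\delta_2)=(1/9,1)$ it would give order $n^{5/3}$, whereas (7.1) below gives $n^{4/3}$. Using the grids $\mathcal R_j$ in both bounds takes care of this automatically.

### 7.2 Extensions

Rates can be read off afterwards. With $\lambda=12$ we have $M^*\le2K^*$, so $M^*\asymp m$ whenever $1/p<\rho+1/2$. Since $m_j\asymp\min(2^j,\ n2^{j\rho/\delta_2},\ n^2)$, solving $k_j\asymp m_j$ gives, in this range,
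$$M^*\asymp\min\big\{(Cn)^{2/(2\rho+1)},\ n\,(C^2n)^{1/(2\delta_2+1)}\big\}. \tag{7.1}$$
In the same way, $M^*\asymp S$ when $\rho+1/2\le1/p<\rho+1$ and neither direction is extreme, and $M^*\asymp n^2$ when $1/p\ge\rho+1$.

### 7.3 Related Work

*The Original Proof.* The division into an oracle inequality, an approximation bound and a lower bound is Donoho's [9]. So are the balanced grids, the case $p\ge1$ of Lemma 3.1 in essence, and the counting of ancestors. Our $\Delta_{j,R}$ are his Haar terms. What we add is the level-by-level match between Lemmas 4.1 and 5.3, which replaces his chain of comparisons, together with an elementary treatment of every step. We know of no earlier proof covering all $0<p<\infty$.

*Later Work on Trees.* Klemelä [13] and Blanchard et al. [4] carried the method to density estimation and classification. The closest precedent for a proof without basis selection is Akakpo [1], who removes the logarithm in density estimation. Her $L^2$ approximation theorem assumes $1/p<\rho+1/2$. For $1<p<2$ it also needs a third Besov index at most $p$, whereas the present classes correspond to index $\infty$. Chatterjee and Goswami [5] prove an oracle inequality for dyadic CART in all dimensions, with a logarithmic penalty. Xu, Ghosh and Tan [16] treat non-dyadic trees under random design, using localized Rademacher complexity, Akakpo's theorem and Besov embeddings.

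*Oracle Inequalities.* Combining an exponential moment, a Kraft sum and Jensen's inequality is a device from the minimum complexity literature begun by Barron and Cover [2]. Kolaczyk and Nowak [14] apply it to recursive partitions, with a finite list of candidate fits. In Section 8.1 the fitted values are integrated exactly, so no discretization is needed. That a constant penalty suffices when the number of models is exponential in their dimension is known from Birgé and Massart [3].

*Approximation.* Thresholds that grow with depth appear in Delyon and Juditsky [7]. Telescoping local approximations for $p<1$ is standard; see DeVore and Popov [8]. The argument for $\delta_1=\delta_2=p=1$ is a known one for bounded variation. It follows [6] and [5], with Gagliardo's product argument for the Sobolev inequality.

*Lower Bounds.* Priors with one spike per group are standard [11]. So are priors spread over many levels at a critical index [10, 12]. Stretching the bumps by $s_d$ is akin to the balancing of side lengths in Kolyada's anisotropic embeddings [15].

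## 8 Appendix: Proofs

### 8.1 Proof of Theorem 2.1

For a dyadic rectangle $R$ of pixels, let $Z(R)$ be the sum of $8^{-\#\mathcal P}$ over its recursive dyadic partitions. Such a partition is trivial or begins with one of at most two splits. Induction on the size of $R$ therefore gives
$$Z(R)\le\tfrac18+2\cdot\big(\tfrac14\big)^2=\tfrac14 .$$

Fix $\mathcal P$, and write $\Pi=\Pi_{\mathcal P}$ and $b=\bar f-\Pi\bar f$. The loss of $\Pi y$ is
$$\ell_{\mathcal P}=\|b\|^2+\|\Pi z\|^2 .$$
The penalized sum of squares, minus $\|z\|^2$, is
$$T_{\mathcal P}=\|b\|^2+2\langle z,b\rangle-\|\Pi z\|^2+\lambda\#\mathcal P .$$
Set
$$X_{\mathcal P}=\tfrac18(\ell_{\mathcal P}-2T_{\mathcal P})=\Big(-\tfrac12\langle z,b\rangle-\tfrac18\|b\|^2\Big)+\tfrac38\|\Pi z\|^2-\tfrac\lambda4\#\mathcal P .$$
The exponential of the bracketed term has mean 1. Since $\Pi b=0$, that term is independent of $\|\Pi z\|^2$, which is chi-squared on $\#\mathcal P$ degrees of freedom. As $\lambda\ge12>4\log16$,
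$$Ee^{X_{\mathcal P}}=(2e^{-\lambda/4})^{\#\mathcal P}\le8^{-\#\mathcal P}.$$
Jensen's inequality gives $EX_{\hat{\mathcal P}}\le\log\sum_{\mathcal P}Ee^{X_{\mathcal P}}\le0$. Since $\hat{\mathcal P}$ minimizes $T_{\mathcal P}$,
$$E\ell_{\hat{\mathcal P}}\le2ET_{\hat{\mathcal P}}\le2\min_{\mathcal P}ET_{\mathcal P}\le2K(f).\qquad\square$$

### 8.2 Proof of Lemma 3.1

Join two points of a cell $Q\in\mathcal Q_j$ by one horizontal and one vertical step. The inequality $|u+v|^p\le2^p(|u|^p+|v|^p)$, Fubini's theorem and (3.1) give
$$\sum_{Q\in\mathcal Q_j}\frac1{|Q|}\int_Q\!\int_Q|f(x)-f(x')|^p\,dx\,dx'\le2^p\sum_{i=1}^2\frac2{a_{ij}}\int_0^{a_{ij}}\|D^i_hf\|_p^p\,dh\lesssim C^p2^{-j\rho p}.$$
In each cell choose a point $x'$ that does no worse than the average. The values $f(x')$ define a function $f_j$, constant on the cells of $\mathcal Q_j$, with
$$\|f-f_j\|_p^p\lesssim C^p2^{-j\rho p}. \tag{8.1}$$

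If $R\in\mathcal R_j$ has one child, then $\alpha_{j,R}=0$. Otherwise $R$ is halved in some direction $i$, into $R'$ and $R''$. Its side in that direction is then $a_{ij}$, so $f_j$ does not depend on $x_i$ within $R$. Thus $\int_{R'}f_j=\int_{R''}f_j$, and
$$\alpha_{j,R}=n\,m_j^{1/2}\Big|\int_{R'}f-\int_{R''}f\Big|\le n\,m_j^{1/2}\int_R|f-f_j|. \tag{8.2}$$

For $p\ge1$, Hölder's inequality gives $\big(\int_R|f-f_j|\big)^p\le m_j^{1-p}\int_R|f-f_j|^p$. The lemma follows from (8.1) and (8.2).

For $p<1$, (8.1) gives $\sum_l\|f-f_l\|_p^p<\infty$. So $f_l\to f$ almost everywhere, and $|f-f_j|\le\sum_{l>j}|f_l-f_{l-1}|$ almost everywhere. The $l$th term is constant on the cells of $\mathcal Q_l$, which have area $2^{-l}$. Applying subadditivity of $t\mapsto t^p$ to the sum over these levels and cells, we get
$$\sum_{R\in\mathcal R_j}\Big(\int_R|f-f_j|\Big)^p\le\sum_{l>j}2^{l(1-p)}\|f_l-f_{l-1}\|_p^p\lesssim C^p\sum_{l>j}2^{-l\beta}\lesssim C^p2^{-j\beta}.$$
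Again (8.2) gives the lemma. $\square$

### 8.3 Proof of Lemma 5.1

Choose one member from each group, uniformly and independently, and let $\bar f$ be their sum. Fix an estimator $\hat f$ and one group, with members $u_1,\dots,u_H$ of squared norm $\mu$. Let $U$ be the union of their supports.

Guess that the chosen member is the one nearest to $\hat f$ on $U$. Distinct members are $\sqrt{2\mu}$ apart, so a wrong guess forces a squared error of at least $\mu/2$ on $U$.

Condition on the choices in the other groups. Let $E_0$ be expectation with no signal on $U$. The likelihood ratio for adding $u_l$ is $\Lambda_l=\exp(\langle y,u_l\rangle-\mu/2)$, and $E_0\Lambda_l^2=e^\mu$. The probability of a correct guess is
$$\frac1H\sum_lE_0\big[\Lambda_l1_{\{\text{guess}=l\}}\big]\le\frac1HE_0\max_l\Lambda_l\le\frac1H\Big(\sum_lE_0\Lambda_l^2\Big)^{1/2}=\Big(\frac{e^\mu}H\Big)^{1/2}\le\frac12 .$$
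The expected squared error on $U$ is therefore at least $\mu/4$. Sum over the groups, whose sets $U$ are disjoint, and use that the maximum risk is at least the average risk. $\square$

### 8.4 Proof of Lemma 5.2

Put $\kappa=\max(p,1)$. A bump $g$ with height $\eta$, sides $b_1,b_2$ and weight $w$ satisfies
$$\|D_h^ig\|_p^p\lesssim w\,\min(1,h/b_i)^\kappa .$$
Indeed, for $p\ge1$ the difference is at most $\eta\min(1,\pi h/b_i)$ in size, on a set of area at most $2b_1b_2$. For $p<1$ it is at most $\eta$ in size, on a set of area at most $2b_1b_2\min(1,h/b_i)$.

At any point, at most two bumps contribute to $D_h^if$. So condition 1 and (3.1) give
$$\|D_h^if\|_p^p\lesssim c_0C^p\sum_ja_{ij}^{\delta_ip}\min(1,h/b_{ij})^\kappa .$$
If direction $i$ is not extreme, then $\delta_ip<\kappa$. The sum is then at most
$$\sum_{j:\,a_{ij}\le h}a_{ij}^{\delta_ip}+h^\kappa\sum_{j:\,a_{ij}>h}a_{ij}^{\delta_ip-\kappa}\lesssim h^{\delta_ip},$$
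because both series are geometric up to constants, by (3.1). If direction $i$ is extreme, the sum is at most $h^p\sum_j(a_{ij}/b_{ij})^p\le3h^p$, by condition 2.

Finally, $\|f\|_p^p\le c_0C^p\sum_j2^{-j\rho p}\lesssim c_0C^p$. A small enough $c_0$ gives $f\in\mathcal F$. $\square$

## References

[1] N. Akakpo (2012). Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.* **21**, 1–28. arXiv:1102.3108.

[2] A. Barron and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

[3] L. Birgé and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

[4] G. Blanchard, C. Schäfer, Y. Rozenholc and K.-R. Müller (2007). Optimal dyadic decision trees. *Machine Learning* **66**, 209–241.

[5] S. Chatterjee and S. Goswami (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* **49**, no. 5. arXiv:1911.11562.

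[6] A. Cohen, R. DeVore, P. Petrushev and H. Xu (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* **121**, 587–628.

[7] B. Delyon and A. Juditsky (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[8] R. DeVore and V. Popov (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305**, 397–414.

[9] D. L. Donoho (July 1995). CART and best-ortho-basis: a connection. Report, Stanford University. Journal version: *Ann. Statist.* **25** (1997), 1870–1911. Numbered statements are cited from the report.

[10] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard (1997). Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, Springer, 183–218.

[11] I. M. Johnstone (2013). *Gaussian Estimation: Sequence and Wavelet Models.* Book manuscript.

[12] I. M. Johnstone and D. Paul (2013). Adaptation in some linear inverse problems. arXiv:1310.7149.

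[13] J. Klemelä (2009). Multivariate histograms with data-dependent partitions. *Statist. Sinica* **19**, 159–176.

[14] E. D. Kolaczyk and R. D. Nowak (2004). Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.* **32**, 500–527.

[15] V. I. Kolyada (1998). Rearrangements of functions and embedding of anisotropic spaces of Sobolev type. *East J. Approx.* **4**, 111–199.

[16] Z. Xu, S. Ghosh and Y. S. Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
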